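\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Lip}{\mathrm{Lip}\,}
\newcommand{\Cov}{\mathrm{Cov}}

\newtheorem{theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}
\newtheorem{Rem}{Remark}

\title{Subsampling without a limit law\\ and application to extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper removes from subsampling the assumption that the statistic has a limit law. For strongly mixing or weakly dependent time series, a data-driven block length gives an error at most proportional to the entropy of the sequence of laws of the statistic, on logarithmic average over the sample size. No estimator improves on this order. For the sample maximum we construct an estimator that is exactly minimax on every generalized domain of attraction. We also determine the extremal behaviour of the LARCH model with Rademacher inputs, left open by Doukhan, Prohl and Robert (2011).
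\end{abstract}

\section{Introduction}

The subsampling method of Politis and Romano (1994) \cite{PR} estimates the distribution $K_n$ of a statistic by the empirical distribution $\Kh_{b,n}$ of its values on blocks of length $b=o(n)$. It rests on two hypotheses: the observations are strongly mixing, and $K_n$ has a limit. Bertail \textit{et al.} (2004) \cite{BHPW} carried the method over to sample maxima with unknown normalization. Doukhan, Prohl and Robert (2011) \cite{DPR} replaced strong mixing by weak dependence, and Bai and Taqqu (2017) \cite{BT} and Betken and Wendler (2018) \cite{BW} allowed long memory. The second hypothesis has stayed, either as such or as an assumed comparison between $K_b$ and $K_n$ for the block length in use (Romano and Shaikh (2012) \cite{RS}).

Yet it fails for one of the models simulated in \cite{DPR}, the LARCH recursion
\begin{equation}\label{larch}
X_t=\xi_t(1+aX_{t-1}),\qquad (\xi_t)\text{ iid},\quad \PP(\xi_t=\pm1)=\tfrac12,\quad 0<a<1 .
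\end{equation}
We shall see that no affine normalization gives $M_n=\max(X_1,\ldots,X_n)$ a nondegenerate limit, unless $a=2^{-1/k}$ for an integer $k$. The shape of its law oscillates with $\log n$. The same happens for maxima of geometric variables (Anderson (1970) \cite{An}) and for sums such as the St.~Petersburg gains (Cs\"org\H{o} and Megyesi (2002) \cite{CM}). In these cases $\Kh_{b,n}$ estimates $K_b$ correctly, but $K_b$ is the wrong target.

Our aim is to drop the second hypothesis and to find what this costs. To the sequence $(K_n)$ we attach its \emph{scaling entropy} $h\in[0,\infty]$, which measures the new information in $K_n$ per doubling of $n$. It vanishes for convergent sequences and for all the examples above. We construct a block length $\hat b_n$, which uses no knowledge of the law of the process, such that
\begin{equation}\label{main}
\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac1n\,\E\sup_x\big|\Kh_{\hat b_n,n}(x)-K_n(x)\big|\le 90\,h .
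\end{equation}
No estimator can guarantee less than a constant times $\min(h,1)$, even for the maximum of iid variables with a bounded density. When $h=0$, subsampling is therefore consistent outside a set of sample sizes of logarithmic density zero. Such a set cannot be avoided in general, but a simple rule avoids it when the oscillation is almost periodic. For the sample maximum we obtain the exact minimax risk. One consequence is that the law of $M_n$ itself, location and scale included, can be estimated in this sense on every classical domain of attraction of index $\gamma>-1/2$, with no second order condition.

Data-driven subsample sizes were studied by G\"otze and Ra\v{c}kauskas (2001) \cite{GR} and Bickel and Sakov (2008) \cite{BS}, for statistics that have a limit law. The limit theory of log-periodic iid maxima can be found in Megyesi (2002) \cite{Me}. The closest relative of (\ref{main}) is the theorem of Feder, Merhav and Gutman (1992) \cite{FMG} that bounds the prediction error of an individual binary sequence by its compressibility, and our definition of $h$ is modelled on Ziv (1980) \cite{Zi}. We use the exponential weights of Freund and Schapire (1997) \cite{FS}; see also Cesa-Bianchi and Lugosi (2006) \cite{CL}. The difference here is that the sequence to be predicted is never observed, and its most recent terms are the ones that the data determine worst. The dynamical view of Section \ref{ext} borrows from the renormalization flow of Bertin and Gy\"orgyi (2010) \cite{BG} and from scenery flows in fractal geometry (Hochman (2010) \cite{Ho}).

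Section \ref{wd} states the dependence condition and defines the entropy. Section \ref{gen} treats general statistics and Section \ref{ext} the sample maximum. Section \ref{ex} is devoted to the model (\ref{larch}). The proofs are collected in Section \ref{proofs}.

\section{Weak dependence and scaling entropy}\label{wd}

Let $X=(X_t)_{t\in\mathbb Z}$ be a real strictly stationary sequence, and let $S_n=s_n(X_1,\ldots,X_n)$ be real statistics with distribution functions $K_n$. Write $Y_{b,i}=(X_{i+1},\ldots,X_{i+b})$ and
\[
\chi(b)=\sup_{i\ge 2b}\ \sup_{x\in\R}\big|\Cov\big(\1\{s_b(Y_{b,0})\le x\},\1\{s_b(Y_{b,i})\le x\}\big)\big| .
\]

\begin{Def}
Condition (D) holds if $X$ is ergodic and $\chi(b)\to0$ as $b\to\infty$.
\end{Def}

We recall the coefficients of Doukhan and Louhichi (1999) \cite{DL}. Let $f_1,f_2$ be bounded by $1$ and Lipschitz for the $\ell^1$ norm. Evaluate them at $u$ and $v$ coordinates of $X$, the second group coming at least $r$ steps after the first. The process is $\eta$-weakly dependent if their covariance is always bounded in modulus by $(u\Lip f_1+v\Lip f_2)\eta(r)$, where $\eta(r)\to0$. For $\lambda$-weak dependence the bound is $(u\Lip f_1+v\Lip f_2+uv\Lip f_1\Lip f_2)\lambda(r)$.

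\begin{Prop}\label{dep}
(a) If $X$ is strongly mixing, then (D) holds for every statistic, and $\chi(b)\le\alpha(b)$.

(b) Suppose that $\Lip s_b\le L(b)$ and $\sup_x\PP(x\le S_b\le x+z)\le C(b)z^c$ for all $z>0$. For $\delta>0$ put $A=bL(b)(C(b)/\delta)^{1/c}$. Under $\eta$- or $\lambda$-weak dependence $X$ is ergodic and, respectively,
\[
\chi(b)\le2\delta+2A\,\eta(b),\qquad \chi(b)\le 2\delta+(2A+A^2)\lambda(b).
\]
\end{Prop}

Thus (D) holds when $L(b)$ and $C(b)$ grow polynomially and the coefficients decay at a high enough polynomial rate.

Let $\|\cdot\|$ be the supremum norm. For an increasing affine map $g$, write $gK=K\circ g^{-1}$. We use two losses,
\[
d_0(K,K')=\|K-K'\|,\qquad d_1(K,K')=\inf_g\|gK-K'\| .
\]
Both are pseudo-metrics, and $d_1\le d_0\le1$. The second compares shapes only, and suits statistics whose normalization is unknown. The letter $d$ stands for either of them.

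\begin{Def}
A \emph{codebook} of length $J$ is a finite set $\mathcal C$ of $J$-tuples $\tau=(\tau_0,\ldots,\tau_{J-1})$ of distribution functions. Its \emph{distortion} is
\[
\limsup_{T\to\infty}\frac1T\int_0^T\min_{\tau\in\mathcal C}\ \frac1J\sum_{i=0}^{J-1}d\big(\tau_i,K_{\lfloor2^{s+i}\rfloor}\big)\,ds .
\]
Let $h_\varepsilon$ be the infimum of $J^{-1}\log|\mathcal C|$ over all codebooks with distortion at most $\varepsilon$, with $\inf\emptyset=\infty$. The \emph{scaling entropy} of $(K_n)$ is $h=\sup_{\varepsilon>0}h_\varepsilon$.
\end{Def}

We call $(K_n)$ \emph{log-almost periodic} if $d(K_n,\kappa(\log n))\to0$ for a uniformly $d$-continuous map $\kappa$ on $\R$ with the following property. For each $\varepsilon>0$, every long enough interval contains an \emph{$\varepsilon$-period}, that is, a number $p$ with $\sup_sd(\kappa(s+p),\kappa(s))\le\varepsilon$.

\begin{Ex}\strut
\begin{itemize}
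\item If $K_n$ converges for $d$, then $h=0$. This covers weak convergence to a continuous law and, for $d_1$, such convergence after an unknown normalization.
\item If $(K_n)$ is log-almost periodic, then $h=0$. Indeed, finitely many translates of $\kappa$ approximate all the others uniformly, so the size of the codebook need not grow with $J$.
\item For the maximum of iid variables with $\PP(X_0\ge k)=q^k$, $k=0,1,\ldots$, take $d=d_1$ and $\kappa(s)(x)=\exp(-e^sq^{\lfloor x\rfloor+1})$. The period $\log(1/q)$ is unknown to the statistician.
\item The laws $P_\omega$ of the next section turn any binary sequence into a sequence $(K_n)$. They include examples of positive entropy.
\end{itemize}
\end{Ex}

\section{Subsampling the distribution of non-converging statistics}\label{gen}

The subsampler is the usual one, with overlapping blocks and no smoothing:
\[
\Kh_{b,n}(x)=\frac1{n-b+1}\sum_{i=0}^{n-b}\1\{s_b(Y_{b,i})\le x\}.
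\]
An \emph{estimator} is a sequence $Q=(Q_n)$ of random distribution functions, where $Q_n$ depends on $X_1,\ldots,X_n$ and possibly on auxiliary randomness independent of $X$. Its \emph{average risk} is
\[
\Risk(Q)=\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{\E\,d(Q_n,K_n)}n
=\limsup_{T\to\infty}\frac1T\int_0^T\E\,d\big(Q_{\lfloor2^s\rfloor},K_{\lfloor2^s\rfloor}\big)\,ds .
\]
It is zero if and only if $d(Q_n,K_n)\to0$ in probability as $n\to\infty$ outside a set of logarithmic density zero.

\begin{theo}[Universal block length]\label{upper}
Given the functions $s_n$ and the loss $d$, there is a randomized block length $\hat b_n\le\sqrt n$, computed from $X_1,\ldots,X_n$, such that for every process satisfying (D),
\[
\Risk\big((\Kh_{\hat b_n,n})_n\big)\le\inf_{\varepsilon>0}\,(90\,h_\varepsilon+10\,\varepsilon)\le90\,h .
\]
\end{theo}

For the converse we need only one statistic and independent data. Let $\psi(y)=\frac12(\frac14-|y-\frac34|)_+$. For a binary sequence $\omega=(\omega_j)_{j\ge0}$ put
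\[
F_\omega(y)=y+\sum_{j\ge0}\omega_j2^{-j}\psi(2^jy),\qquad0\le y\le1 .
\]
This distribution has a density between $1/2$ and $3/2$. Under $P_\omega$, let the variables $1-X_t$ be iid with distribution $F_\omega$.

\begin{theo}[Entropy is the obstruction]\label{lower}
Let $S_n=n(M_n-1)$. There is an absolute constant $c>0$ such that the following hold for both losses.
\begin{itemize}
\item[(i)] For every $h^*\in(0,1]$ and every estimator $Q$, there is a $P_\omega$ under which $h\le h^*$ and $\Risk(Q)\ge c\,h^*$.
\item[(ii)] Let $\Sigma$ be a nonempty closed shift-invariant set of binary sequences. Some estimator has $\Risk(Q)=0$ under all $P_\omega$, $\omega\in\Sigma$, if and only if $\Sigma$ has zero topological entropy.
\item[(iii)] For every estimator $Q$, there is a $P_\omega$ under which $h=0$ and $\limsup_n\E\,d(Q_n,K_n)\ge c$.
\end{itemize}
\end{theo}

For this statistic, the minimax average risk over the processes with (D) and $h\le h^*$ thus lies between $c\,h^*$ and $90\,h^*$. Subsampling attains this order without knowing $h^*$. By (iii), consistency along all integers requires more than zero entropy.

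Almost periodicity is enough. The idea is to look for a ratio $b/n$ by which block lengths can be multiplied without changing the subsampling distributions. For large $n$ put
\[
\delta=\frac1{\log n},\qquad \ell=\Big\lfloor\frac{\log n}{5\delta}\Big\rfloor,\qquad b_i=\lfloor ne^{-i\delta}\rfloor .
\]
Let $\tilde b_n=b_{\hat\imath}$, where $\hat\imath$ is the smallest minimizer over $\ell\le i\le2\ell$ of
\begin{equation}\label{crit}
\max_{\ell\le k\le2\ell}d\big(\Kh_{b_k,n},\Kh_{b_{k+i},n}\big).
\end{equation}

\begin{theo}[Consistency at all sample sizes]\label{ap}
If $\chi(b)=o((\log b)^{-6})$ and $(K_n)$ is log-almost periodic, then $\E\,d(\Kh_{\tilde b_n,n},K_n)\to0$.
\end{theo}

\begin{Rem}\strut
\begin{itemize}
\item \emph{Confidence sets.} Let $d=d_0$, let $K_n$ be continuous, and let $\hat q_n$ be the $p$-quantile of $Q_n$. Then $|K_n(\hat q_n)-p|\le\|Q_n-K_n\|$. Since $K_n(S_n)$ is uniform, Markov's inequality gives $|\PP(S_n\le\hat q_n)-p|\le2(\E\|Q_n-K_n\|)^{1/2}$. If $S_n$ is a root evaluated at the true parameter, Theorems \ref{upper} and \ref{ap} therefore control the coverage of the confidence sets obtained by test inversion.
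\item \emph{Choice of rule.} The rule of Theorem \ref{upper} combines countably many procedures and learns on the scale of $\log n$. It shows what is possible and is not meant for practical use. The rule (\ref{crit}) is explicit and compares $O(\log^2n)$ subsampling distributions.
\end{itemize}
\end{Rem}

\section{Subsampling the distribution of the maximum}\label{ext}

We now take $S_n=M_n$ and write $H_n$ for its distribution function. With $d_1$ the target is the law of the normalized maximum. With $d_0$ it is the law of $M_n$ itself, which was the goal of Bertail \textit{et al.} (2004) \cite{BHPW}.

\subsection{Domains of attraction without convergence}

Let $M_b^{(1)},M_b^{(2)},\ldots$ be the maxima of adjacent blocks of length $b$. Besides (D) we assume their asymptotic independence: for every $k$,
\begin{equation}\label{aim}
\sup_{x_1,\ldots,x_k}\Big|\PP\big(M_b^{(i)}\le x_i,\ i\le k\big)-\prod_{i\le k}H_b(x_i)\Big|\to0\qquad(b\to\infty).
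\end{equation}
This holds for all strongly mixing sequences. It also holds under $\eta$- or $\lambda$-weak dependence if the marginal distribution function is H\"older continuous and the coefficients decay faster than any power (Section \ref{pdep}).

For a distribution function $H$ with quantile function $H^\leftarrow$ put
\[
\mu(H)=2\int_{1/4}^{3/4}H^\leftarrow,\qquad\sigma(H)=\int_{1/2}^{3/4}H^\leftarrow-\int_{1/4}^{1/2}H^\leftarrow .
\]
If $\sigma(H)>0$, let $g_H(x)=\mu(H)+\sigma(H)x$ and $H^\circ=g_H^{-1}H$. Then $g_{gH}=g\circ g_H$. Both functionals are weakly continuous, and $\sigma(H)>0$ when $H$ is continuous. By P\'olya's theorem, for continuous $G_k$ and $G$,
\begin{equation}\label{types}
d_1(G_k,G)\to0\iff\|G_k^\circ-G^\circ\|\to0 .
\end{equation}
In particular, two continuous laws are at $d_1$-distance zero only if they are affine images of each other.

Let $\mathcal H$ be the set of continuous $H$ with $H^\circ=H$. It is a Polish space for $\|\cdot\|$, and it carries the continuous flow
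\[
\Phi_sH=\big(H^{2^s}\big)^\circ,\qquad s\in\R .
\]
The fixed points of this flow are the extreme value laws, and its other periodic orbits consist of max-semistable laws. Below, $\nu$ is any invariant ergodic probability measure of the flow.

\begin{Def}
The \emph{domain of attraction} $\mathcal D(\nu)$ is the set of stationary sequences with continuous marginal that satisfy (D) and (\ref{aim}), and for which $T^{-1}\int_0^T\delta_{H^\circ_{\lfloor2^s\rfloor}}ds$ converges weakly to $\nu$.
\end{Def}

The last requirement is met with $\nu=\delta_{G^\circ}$ whenever the normalized maximum converges to an extreme value law $G$.

\subsection{Optimal estimation of the law of the maximum}

A \emph{rule} of order $k\ge2$ is a measurable map $\varphi$ from $k$-tuples of distinct reals to distribution functions such that $\varphi(gy_1,\ldots,gy_k)=g\varphi(y_1,\ldots,y_k)$ for all increasing affine $g$. With $U_1,\ldots,U_k$ iid of law $H$, put
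\[
r_\varphi(H)=\E\,d\big(\varphi(U_1,\ldots,U_k),H^k\big),\qquad B(\nu)=\inf_{k,\varphi}\int r_\varphi\,d\nu .
\]
This is the Bayes risk of a statistician who knows $\nu$ but not the location and scale.

\begin{theo}[Exact minimax risk]\label{exact}
For each of the two losses there is an estimator $Q^*$ of $(H_n)$ such that, for all $\nu$ simultaneously:
\begin{itemize}
\item[(i)] $\Risk(Q^*)\le B(\nu)$ for every $X\in\mathcal D(\nu)$;
\item[(ii)] for every estimator $Q$ there is an iid sequence in $\mathcal D(\nu)$ for which $\Risk(Q)\ge B(\nu)$.
\end{itemize}
\end{theo}

Let $h(\nu)$ be the Kolmogorov--Sinai entropy of $\Phi_1$ under $\nu$. If $\nu$ has compact support, put $\gamma(\nu)=\int\log_2\sigma(H^2)\,\nu(dH)$. At an extreme value law this is the usual index $\gamma$.

\begin{theo}\label{bayes}
(i) For the loss $d_1$, $B(\nu)\le90\,h(\nu)$.

(ii) For the loss $d_0$, $B(\nu)=0$ if $\nu$ has compact support, $h(\nu)=0$ and $\gamma(\nu)>-1/2$.
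\end{theo}

Fixed points and periodic orbits have zero entropy. Hence a single estimator satisfies $\sup_x|Q_n^*(x)-\PP(M_n\le x)|\to0$ in probability, outside a set of $n$ of logarithmic density zero, on the domains of all max-stable and continuous max-semistable laws of index above $-1/2$. Neither a second order condition nor the existence of an extremal index is assumed.

\section{The LARCH model}\label{ex}

Let $X$ be the stationary solution of (\ref{larch}). Its upper end point is $x_F=1/(1-a)$. Put $\varrho=\log2/\log(1/a)$.

\begin{theo}\label{larchth}
The limit $V(y)=\lim_k2^k\,\PP(X_0>x_F-a^ky)$ exists, is continuous, satisfies $V(ay)=V(y)/2$, and
\begin{equation}\label{larchlim}
\sup_{y>0}\big|\PP(M_n\le x_F-y)-e^{-nV(y)/2}\big|\to0 .
\end{equation}
Some affine normalization of $M_n$ has a nondegenerate limit if and only if $\varrho$ is an integer, and the limit is then the extreme value law of index $-1/\varrho$. For every $a\in(0,1)$ the hypotheses of Theorem \ref{ap} hold for $S_n=M_n$ and $d=d_1$.
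\end{theo}

The extremal index is therefore $1/2$. The simulations in \cite{DPR} use $a=0.4$, where $\varrho\approx0.76$, so there is no limit law. This agrees with the observation made there that an extreme value distribution fits poorly. The block length $\tilde b_n$ nevertheless gives a consistent estimate of the shape of the law of $M_n$. We do not treat the variant with continuous inputs that is also simulated in \cite{DPR}.

\section{Proofs}\label{proofs}

\subsection{Proofs for weak dependence}\label{pdep}

\begin{proof}[Proof of Proposition \ref{dep}]
Part (a) follows from the definition of $\alpha$. For (b), let $z=(\delta/C(b))^{1/c}$. Replace the indicator of $(-\infty,x]$ by a $[0,1]$-valued function with Lipschitz constant $1/z$ that agrees with it outside $[x,x+z]$. The covariance changes by at most $2\delta$, and the new one is bounded by the definition of $\eta$ or $\lambda$. Bounded Lipschitz functions of finitely many coordinates are dense in $L^2$, so $X$ is mixing in the sense of ergodic theory.
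\end{proof}

We next check (\ref{aim}). The events $\{X_t>x\ge\max(X_{t-1},\ldots,X_{t-m})\}$ are disjoint for $m+1$ consecutive values of $t$. Hence every stationary sequence satisfies
\begin{equation}\label{slow}
\|H_m-H_{m+l}\|\le l/m .
\end{equation}
Deleting the last $\lfloor\sqrt b\rfloor$ observations of each block thus changes both terms of (\ref{aim}) by $o(1)$. The shortened blocks can then be split off one at a time. Under strong mixing each step costs at most $\alpha(\lfloor\sqrt b\rfloor)$. Under weak dependence with H\"older exponent $c$, we first smooth the indicators as above with $z=b^{-2/c}$, at a cost $O(bz^c)=o(1)$. Each step then costs a power of $b$ times $\eta(\lfloor\sqrt b\rfloor)$ or $\lambda(\lfloor\sqrt b\rfloor)$.

\begin{Lemma}\label{track}
For $b\le n/2$ we have $\E\|\Kh_{b,n}-K_b\|\le3(2b/n+\chi(b))^{1/3}$. Under (D), for every $L\ge1$,
\begin{equation}\label{S}
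\limsup_{n\to\infty}\ \max_{b\le n/2^L}\E\|\Kh_{b,n}-K_b\|\le4\cdot2^{-L/3}.
\end{equation}
\end{Lemma}

\begin{proof}
Each block is at distance less than $2b$ from at most $4b$ blocks, and covariances of indicators are at most $1/4$. So $\Kh_{b,n}(x)$ and $\Kh_{b,n}(x-)$ have variance at most $v=2b/n+\chi(b)$. By monotonicity, $\|\Kh_{b,n}-K_b\|$ is at most $1/q$ plus the largest error at the points $K_b^\leftarrow(i/q)$, $0<i<q$, left limits included. Its mean is therefore at most $1/q+\sqrt{2(q-1)v}$. Take $q=\lceil v^{-1/3}\rceil$. This gives (\ref{S}) for $b$ beyond a fixed bound. For each of the remaining $b$, $\|\Kh_{b,n}-K_b\|\to0$ almost surely by the ergodic theorem.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

We first build a block length adapted to one codebook. Let $\mathcal C$ be a finite set of $J$-tuples of positive integers. We regard it as a codebook by letting an entry $b$ stand for $K_b$. Put $\beta=(\log2)/12$. If $n<2^J$ or some entry exceeds $\sqrt n$, let $b_n^{\mathcal C}=1$. Otherwise:
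\begin{itemize}
\item draw $i$ uniformly from $\{0,\ldots,J-1\}$, and put $m_l=\lfloor n/2^{i-l}\rfloor$ for $0\le l<i$;
\item draw $\tau\in\mathcal C$ with probability $\hat w_i(\tau)$ proportional to $\exp\big(-\beta\sum_{l<i}d(\Kh_{\tau_l,n},\Kh_{m_l,n})\big)$;
\item let $b_n^{\mathcal C}=\tau_i$.
\end{itemize}

\begin{Lemma}\label{one}
Under (D), if $\mathcal C$ has distortion $\varepsilon$, the subsampler with block length $b_n^{\mathcal C}$ has average risk at most $90J^{-1}\log|\mathcal C|+5\varepsilon$.
\end{Lemma}

\begin{proof}
Fix $s>0$ and define the nonrandom quantities
\[
u_l(\tau)=d\big(K_{\tau_l},K_{\lfloor2^{s+l}\rfloor}\big),\quad Z_i=\sum_\tau e^{-\beta\sum_{l<i}u_l(\tau)},\quad w_i(\tau)=Z_i^{-1}e^{-\beta\sum_{l<i}u_l(\tau)},
\]
and $\bar u_i=\sum_\tau w_i(\tau)u_i(\tau)$. Since $e^{-\beta u}\le1-(1-e^{-\beta})u$ on $[0,1]$, we have $\log(Z_{i+1}/Z_i)\le-(1-e^{-\beta})\bar u_i$. Summing gives the bound of \cite{FS}:
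\begin{equation}\label{hedge}
(1-e^{-\beta})\sum_{i<J}\bar u_i\le\log|\mathcal C|+\beta\min_\tau\sum_{i<J}u_i(\tau).
\end{equation}

We show that using $\hat w_i$ in place of $w_i$ costs only a constant factor. Let $f_i(n)$ be the expected loss at sample size $n$ when the first draw is $i$. Take $n=\lfloor2^{s+i}\rfloor$, so that $m_l=\lfloor2^{s+l}\rfloor$. For $1\le L\le i$ put $e_L=\|\Kh_{m_{i-L},n}-K_{m_{i-L}}\|$. Let $\zeta$ be the largest value of $\|\Kh_{b,n}-K_b\|$ over the entries $b$ of $\mathcal C$. Then $\zeta\to0$ in probability as $s\to\infty$. For every $\tau$, the sums in the exponents of $\hat w_i$ and $w_i$ differ by at most $\Delta=\sum_Le_L+J\zeta$. Hence $\hat w_i\le e^{2\beta\Delta}w_i$, and since $w_i$ and $u_i$ are not random,
\[
f_i(n)\le\bar u_i\,\E e^{2\beta\Delta}+\E\zeta .
\]
Now $e^{2\beta}=2^{1/6}$ and $0\le e_L\le1$. Telescoping and convexity give
\[
e^{2\beta\sum_Le_L}=1+\sum_Le^{2\beta\sum_{L'<L}e_{L'}}\big(e^{2\beta e_L}-1\big)\le1+(2^{1/6}-1)\sum_L2^{(L-1)/6}e_L .
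\]
As $m_{i-L}\le n/2^L$, (\ref{S}) yields
\[
\limsup_{s\to\infty}\E e^{2\beta\Delta}\le1+4(2^{1/6}-1)\sum_{L\ge1}2^{(L-1)/6-L/3}=1+4\cdot2^{-1/6}<4.6 .
\]
We have $4.6/(1-e^{-\beta})<90$ and $4.6\beta/(1-e^{-\beta})<5$. So (\ref{hedge}) gives, as $s\to\infty$,
\[
\frac1J\sum_{i<J}f_i\big(\lfloor2^{s+i}\rfloor\big)\le\frac{90}J\log|\mathcal C|+5\min_\tau\frac1J\sum_{i<J}u_i(\tau)+o(1).
\]
Average over $s\in[0,T]$. Replacing $s+i$ by $s$ on the left changes the average by $O(J/T)$, and $J^{-1}\sum_if_i(n)$ is the expected loss at size $n$.
\end{proof}

The next lemma uses subsampling to test estimators at smaller sample sizes.

\begin{Lemma}[Selection]\label{select}
Let $Q^{(1)},Q^{(2)},\ldots$ be estimators. There are randomized indices $\hat q_n$, computed from $X_1,\ldots,X_n$, such that under (D)
\[
\Risk\big((Q_n^{(\hat q_n)})_n\big)\le\inf_q\Risk(Q^{(q)}).
\]
\end{Lemma}

\begin{proof}
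Fix $u\in[0,1)$ and let $n_j=\lfloor2^{j+u}\rfloor$. The integer $n_j$ determines $j=\lfloor\log_2n_j\rfloor$ and all the $n_i=\lfloor n_j/2^{j-i}\rfloor$, $i\le j$. So the construction below depends on the sample size and not on $u$.

For $l\ge1$ let $I_l=\{j:l^2\le j<(l+1)^2\}$, and put
\[
\Lambda_l(q)=\sum_{j\in I_l}d\big(Q^{(q)}_{n_j},K_{n_j}\big),\qquad
\hat\Lambda_l(q)=\sum_{j\in I_l}d\big(Q^{(q)}_{n_j},\Kh_{n_j,\,n_{(l+1)^2}}\big).
\]
Both lie in $[0,3l]$. For any $L$, all but $L$ of the indices $j\in I_l$ satisfy $n_j\le n_{(l+1)^2}/2^L$. Hence, by (\ref{S}) and uniformly in $u$,
\begin{equation}\label{proxy}
\E\sup_q|\hat\Lambda_l(q)-\Lambda_l(q)|=o(l).
\end{equation}
Let $\beta_l=l^{-3/2}$. At size $n_j$ with $j\in I_l$, draw the index, using fresh randomness, from the probabilities
\[
p_l(q)\propto2^{-q}\exp\Big(-\beta_l\sum_{i<l}\hat\Lambda_i(q)\Big).
\]
These involve only the first $n_{l^2}\le n_j$ observations.

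The rest is the usual regret bound \cite{CL}. Put $W_l(x)=-x^{-1}\log\sum_q2^{-q}\exp(-x\sum_{i\le l}\hat\Lambda_i(q))$. Then $W_0=0$, and $W_l$ is nonincreasing in $x>0$ by Jensen's inequality. Hoeffding's lemma gives
\[
\sum_qp_l(q)\hat\Lambda_l(q)\le W_l(\beta_l)-W_{l-1}(\beta_l)+\beta_l(3l)^2/8 .
\]
Since $\beta_l$ decreases, summation gives, for each fixed $q_0$,
\[
\sum_{l\le m}\sum_qp_l(q)\hat\Lambda_l(q)\le W_m(\beta_m)+2m^{3/2}\le\sum_{l\le m}\hat\Lambda_l(q_0)+(q_0+2)m^{3/2}.
\]
Take expectations and use (\ref{proxy}). The total expected loss over $j<(m+1)^2$ exceeds that of $Q^{(q_0)}$ by at most $o(m^2)$, uniformly in $u$. An incomplete set $I_{m+1}$ adds $O(m)$. Integrating over $u$ and dividing by $m^2$ proves the lemma.
\end{proof}

Apply Lemma \ref{select} to the countably many subsamplers of Lemma \ref{one}. The result is again a subsampler, and its block length is $\hat b_n$. Consider any codebook of length $J$ and distortion at most $\varepsilon$, and let $\delta>0$. Replace each entry $G$ by an integer $b$ with $d(G,K_b)\le\inf_nd(G,K_n)+\delta$. Then $d(K_b,K_n)\le2d(G,K_n)+\delta$ for all $n$. We obtain an integer codebook that is no larger and has distortion at most $2\varepsilon+\delta$. So the average risk is at most $90J^{-1}\log|\mathcal C|+10\varepsilon+5\delta$, and the theorem follows.\qed

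\subsection{Proof of Theorem \ref{lower}}

It suffices to bound entropies from above for $d_0$ and risks from below for $d_1$. For $v\in\{0,1\}^{\mathbb Z}$ and $t\in[1,2]$ put
\[
V_v(y)=y+\sum_{i\in\mathbb Z}v_i2^{-i}\psi(2^iy)\quad(y\ge0),\qquad G_{v,t}(x)=e^{-tV_v(-x/t)}\quad(x\le0).
\]
The map $(v,t)\mapsto G_{v,t}$ is continuous for $\|\cdot\|$ on a compact space. Let $n=t2^j$ with $1\le t<2$, and let $v_i=\omega_{i+j}$, with $v_i=0$ for $i<-j$. Then $nF_\omega(y/n)=tV_v(y/t)$ for $y\le n$. Since $|(1-p)^n-e^{-np}|\le1/n$,
\begin{equation}\label{approx}
\|K_n-G_{v,t}\|\le1/n .
\end{equation}

\emph{Entropy.} Let $N_m(\omega)$ be the number of distinct words of length $m$ in $\omega$, and let $\varepsilon>0$. By uniform continuity there is $r$ with the following property. For large $s$, the law $K_{\lfloor2^s\rfloor}$ is determined within $\varepsilon$ by the symbols $\omega_i$, $|i-\lfloor s\rfloor|\le r$, and by the fractional part of $s$ rounded down to a multiple of $1/r$. So for each $J$ there is a codebook of distortion at most $\varepsilon$ and size at most $rN_{J+2r}(\omega)$. Hence
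\begin{equation}\label{words}
h\le\lim_mm^{-1}\log N_m(\omega).
\end{equation}

\emph{Separation.} Suppose that $d_1(G_{v,t},G_{v',t})=0$. By (\ref{types}) the two laws are affine images of each other. Both have end point $0$, so $V_v(y)=V_{v'}(Ay)$ for some $A>0$. Both functions increase strictly and equal $1$ at $y=1$, so $A=1$. Taking $y=3/4$ gives $v_0=v_0'$. By compactness there is $c_0>0$ such that $d_1(G_{v,t},G_{v',t})\ge c_0$ whenever $v_0\ne v_0'$.

\emph{Reduction to prediction.} Fix $Q$. Let $\rho_\omega(n)=\E_\omega d_1(Q_n,K_n)$ and $\bar\rho_\omega(j)=\int_j^{j+1}\rho_\omega(\lfloor2^s\rfloor)\,ds$. Suppose that $\omega$ and $\omega'$ first differ at $j\ge1$, and let $2^j\le n<2^{j+1}$. On the event $\{M_n<1-2^{-j}\}$ the two samples have the same density, and this event has probability $(1-2^{-j})^n\ge1/16$. By (\ref{approx}) and the triangle inequality,
\[
\rho_\omega(n)+\rho_{\omega'}(n)\ge(c_0-2/n)/16 .
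\]
With $c_1=c_0/64$, we get $\bar\rho_\omega(j)+\bar\rho_{\omega'}(j)\ge2c_1$ for $j\ge j_0$, where $j_0$ is absolute. Thus, given $\omega_0,\ldots,\omega_{j-1}$, at most one value of $\omega_j$ is compatible with $\bar\rho_\omega(j)<c_1$. Call it $\pi(\omega_0,\ldots,\omega_{j-1})$, and let $\pi=0$ if there is none or if $j<j_0$. Then
\begin{equation}\label{pred}
\bar\rho_\omega(j)\ge c_1\quad\text{whenever } j\ge j_0\text{ and }\omega_j\ne\pi(\omega_0,\ldots,\omega_{j-1}).
\end{equation}

(i) Let $p=\lceil1/h^*\rceil$. Define $\omega_j=1-\pi(\omega_0,\ldots,\omega_{j-1})$ if $p$ divides $j$, and $\omega_j=0$ otherwise. Then $N_m(\omega)\le p\,2^{m/p+1}$, so $h\le h^*$ by (\ref{words}). By (\ref{pred}), $\Risk(Q)\ge c_1/p\ge c_1h^*/2$.

(ii) If $\Sigma$ has zero entropy, apply (\ref{words}) and Theorem \ref{upper}. Otherwise, by the variational principle, $\Sigma$ carries an invariant probability of positive entropy. Under it, the conditional entropy of $\omega_j$ given the earlier symbols is bounded away from $0$. By Fano's inequality, so is the probability that $\omega_j\ne\pi(\omega_0,\ldots,\omega_{j-1})$. By Fatou's lemma these errors have positive upper density for some $\omega\in\Sigma$, and (\ref{pred}) gives $\Risk(Q)>0$.

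(iii) Proceed as in (i), with the squares in place of the multiples of $p$. A word of length $m$ that starts at or after position $m^2$ contains at most one $1$. So $N_m(\omega)\le m^2+m+1$ and $h=0$, while (\ref{pred}) applies infinitely often.\qed

\subsection{Proof of Theorem \ref{ap}}

Put $s=\log n$ and $e_n=\max_{\ell\le i\le4\ell}d(\Kh_{b_i,n},\kappa(s-i\delta))$. The maximum runs over at most $\log^2n$ block lengths, all between $n^{1/5}-1$ and $3n^{4/5}$. By the first part of Lemma \ref{track}, the sum of their mean errors $\E\|\Kh_{b_i,n}-K_{b_i}\|$ tends to $0$. Since $\kappa$ is uniformly continuous, $\E e_n\to0$.

Let $\varepsilon>0$. As $\ell\delta\to\infty$ and $\delta\to0$, for large $n$ there is $i\in[\ell,2\ell]$ such that $i\delta$ is a $2\varepsilon$-period. The criterion (\ref{crit}) is at most $2\varepsilon+2e_n$ at $i$, hence also at $\hat\imath$. Its term $k=i$ gives
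\[
d\big(\kappa(s-i\delta),\kappa(s-i\delta-\hat\imath\delta)\big)\le2\varepsilon+4e_n .
\]
Translating both arguments by $i\delta$, we get $d(\kappa(s),\kappa(s-\hat\imath\delta))\le6\varepsilon+4e_n$. Therefore
\[
d(\Kh_{\tilde b_n,n},K_n)\le6\varepsilon+5e_n+d(K_n,\kappa(\log n)),
\]
and $\varepsilon$ is arbitrary.\qed

\subsection{Proofs for extremes}

\begin{proof}[Proof of Theorem \ref{exact}]
\emph{A countable family of rules.} For a tuple $y$ let $a_y(x)=y_1+|y_2-y_1|x$. Every rule has the form $\varphi(y)=a_y\tilde\varphi(a_y^{-1}y)$. Fix a countable dense set of continuous distribution functions. Call $\varphi$ \emph{simple} if $\tilde\varphi$ takes its values in this set and is constant on the cells of a finite rectangular grid whose walls lie at points of $\sqrt2+\mathbb Q$. There are countably many simple rules.

If $U=(U_1,\ldots,U_k)$ is iid with a continuous law, the first two coordinates of $a_U^{-1}U$ are $0$ and $\pm1$, and the others have no atoms. So a simple rule is almost surely continuous at $U$.

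The infimum defining $B(\nu)$ may be restricted to simple rules. Indeed, convolve the values of $\tilde\varphi$ with a centred Gaussian law of small variance. Since the target is continuous, the upper limit of the loss as the variance tends to $0$ is at most the original loss. We may thus assume that $\tilde\varphi$ takes values in the separable space of continuous distribution functions. It is then a limit in probability, for $\|\cdot\|$, of maps of the simple kind.

\emph{Part (i).} With a simple rule of order $k$ associate the estimator
\[
Q_n^\varphi=\varphi\big(M_b^{(1)},\ldots,M_b^{(k)}\big),\qquad b=\lfloor n/k\rfloor,
\]
defined arbitrarily if $n<k$ or if there are ties. Let $Q^*$ be obtained from these estimators by Lemma \ref{select}. It remains to show that $\Risk(Q^\varphi)=\int r_\varphi\,d\nu$ on $\mathcal D(\nu)$.

Suppose that $H_b^\circ\to H\in\mathcal H$ along a sequence $n\to\infty$. By (\ref{aim}), the images of the $k$ block maxima under $g_{H_b}^{-1}$ converge in law to an iid sample from $H$. By (\ref{aim}) and (\ref{slow}), $g_{H_b}^{-1}H_n\to H^k$ uniformly. Equivariance and the continuous mapping theorem give $\E\,d(Q_n^\varphi,H_n)\to r_\varphi(H)$. The same argument shows that $r_\varphi$ is continuous on $\mathcal H$. Hence $\E\,d(Q^\varphi_n,H_n)-r_\varphi(H_b^\circ)\to0$ along those $n$ for which $H_b^\circ$ lies in a given compact set.

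For $n=\lfloor2^s\rfloor$ we have $b=\lfloor2^{s-\log_2k}\rfloor$. So the empirical measures of $H_b^\circ$ over $s\le T$ converge to $\nu$, and they are tight along integer $T$. The claim follows.

\emph{Part (ii).} We use a randomization of Hunt--Stein type. Draw $H$ from $\nu$ and, independently, an increasing affine map $g$ whose law has a density. Given these, let $U_1,U_2,\ldots$ be iid with law $H$, and let $X_t=gU_t$. By Birkhoff's theorem and the continuity of the flow, the conditional law of $X$ belongs to $\mathcal D(\nu)$ almost surely.

Write $U=(U_1,\ldots,U_n)$, and let $\hat g=\hat g(U)$ be the normalizing map $g_F$ of the empirical distribution function $F$ of $U$. Then $\hat g$ tends to the identity almost surely. With $g'=g\circ\hat g$ and $Z=\hat g^{-1}U$, the loss is
\[
d\big(Q_n(gU),gH^n\big)=d\big(g'^{-1}Q_n(g'Z),\hat g^{-1}H^n\big).
\]
Translations are continuous in $L^1$ of the affine group. So, given $(H,U)$, the total variation distance between the laws of $g'$ and $g$ tends to $0$. Up to $o(1)$, the mean loss therefore equals
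\[
\E\,d\big(g^{-1}Q_n(gZ),\hat g^{-1}H^n\big)=\E\,d\big(\hat g\,g^{-1}Q_n(g\,\hat g^{-1}U),H^n\big).
\]
For fixed $g$ and fixed auxiliary randomness, $y\mapsto\hat g(y)g^{-1}Q_n(g\,\hat g(y)^{-1}y)$ is a rule of order $n$. So the last mean is at least $B(\nu)$. By Fatou's lemma, the mean of $\Risk(Q)$ over $(H,g)$ is at least $B(\nu)$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{bayes}]
(i) Assume that $h(\nu)<\infty$ and let $\varepsilon>0$. Partition $\mathcal H$ into finitely many cells of diameter at most $\varepsilon$ and one cell of measure at most $\varepsilon$, and pick a point in each cell. Since the flow is ergodic, almost all ergodic components of $\Phi_1$ have entropy $h(\nu)$. By the Shannon--McMillan theorem, for large $J$ at most $e^{J(h(\nu)+\varepsilon)}$ itineraries of length $J$ cover a set of measure $1-\varepsilon$. They form a codebook with
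\[
\int\min_{\tau}\frac1J\sum_{i<J}d_1(\tau_i,\Phi_iH)\,\nu(dH)\le3\varepsilon .
\]
The integrand is bounded and continuous. For an iid sequence in $\mathcal D(\nu)$ we have $d_1(H_{\lfloor2^{s+i}\rfloor},\Phi_iH^\circ_{\lfloor2^s\rfloor})\to0$ by (\ref{slow}). So its scaling entropy satisfies $h_{3\varepsilon}\le h(\nu)+\varepsilon$. Now apply Theorem \ref{exact}(ii) to the subsampler of Theorem \ref{upper}, and let $\varepsilon\to0$.

(ii) Fix $m=2^L$. By (i) there are simple rules $\varphi$, of orders $k$, whose integrated $d_1$-risks tend to $0$. Take $H$ from $\nu$ and a sample of size $km$ from $H$. Put $G=H^k$, so that the target is $G^m$ and $G^\circ$ has law $\nu$.

Split the sample into $k$ groups of size $m$ and apply $\varphi$ to their maxima. By invariance of $\nu$, (\ref{types}) and compactness, the normalized output $\varphi^\circ$ satisfies $\|\varphi^\circ-\Phi_LG^\circ\|\to0$ in probability. Hence $\hat G=\Phi_{-L}\varphi^\circ$ satisfies $\|\hat G-G^\circ\|\to0$ in probability. Next split the sample into $m$ groups of size $k$, and let $\hat g$ be the normalizing map of the empirical distribution of their maxima. Then $\hat g\,\hat G^m$ is a rule of order $km$. Passing to the limit along the rules $\varphi$ shows that, for $d_0$,
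\begin{equation}\label{fit}
B(\nu)\le\E\|\hat g_mH^m-H^m\|,
\end{equation}
where $H$ has law $\nu$ and $\hat g_m$ is the empirical normalizing map of $m$ iid draws from $H$.

If $\|F-H\|=e<1/8$, then $F^\leftarrow(p)$ lies between $H^\leftarrow(p-e)$ and $H^\leftarrow(p+e)$. So $\int_{1/4}^{3/4}|F^\leftarrow-H^\leftarrow|\le2e\,(H^\leftarrow(7/8)-H^\leftarrow(1/8))$. It follows that $\hat g_m(x)=x+A_0+A_1x$ with $A_0,A_1=O_P(m^{-1/2})$. Put $\mu_i=\mu(H^{2^i})$ and $\sigma_i=\sigma(H^{2^i})$. In the coordinates in which $H^m$ is normalized, $\hat g_m$ becomes
\begin{equation}\label{conj}
x\mapsto x+A_1x+(A_0+A_1\mu_L)/\sigma_L .
\end{equation}
We have $\sigma_{i+1}=\sigma_i\,\sigma((\Phi_iH)^2)$ and $\mu_{i+1}=\mu_i+\sigma_i\,\mu((\Phi_iH)^2)$. By Birkhoff's theorem $L^{-1}\log_2\sigma_L$ converges almost surely. The limit is invariant under the flow, so it equals $\gamma(\nu)$. Compactness gives $|\mu_L|\le C\sum_{i<L}\sigma_i$. Hence
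\[
(1+|\mu_L|)/\sigma_L\le2^{L\max(-\gamma(\nu),0)+o(L)}=o(m^{1/2}),
\]
and the map (\ref{conj}) tends to the identity in probability as $L\to\infty$. Since $\Phi_LH$ stays in a compact set of continuous laws, the right side of (\ref{fit}) tends to $0$.
\end{proof}

\subsection{Proof of Theorem \ref{larchth}}

\emph{The tail.} We have $X_t=\sum_{j\ge0}a^j\xi_t\cdots\xi_{t-j}$, and for fixed $t$ these products are iid signs. So $D_t=x_F-X_t\in[0,2x_F]$ has the law of $2\sum_ja^j\varepsilon_j$, with $\varepsilon_j$ iid uniform on $\{0,1\}$. Its distribution function $G$ is H\"older continuous, because the subseries over the multiples of an integer $r$ with $a^r<1/2$ has a Cantor law. The recursion reads
\[
D_t=aD_{t-1}\ \text{ if }\xi_t=1,\qquad D_t=2x_F-aD_{t-1}\ge2\ \text{ if }\xi_t=-1 .
\]
Hence $G(ay)=G(y)/2$ for $y\le2$, and the sequence $2^kG(a^ky)$ is eventually constant. Its limit $V$ equals $G$ on $[0,2]$, and $V(y)/y^\varrho$ is a positive, continuous, periodic function of $\log y$.

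\emph{The maximum.} By monotonicity it suffices to prove (\ref{larchlim}) along sequences $y=y_n$ with $nV(y)=\theta\in(0,\infty)$. Let $I_t=\1\{D_t<y,\ \xi_{t+1}=-1\}$, so that $\E I_t=\theta/(2n)$ for large $n$. An exceedance persists as long as the inputs equal $1$. So the events $\{M_n\le x_F-y\}$ and $\{\sum_{t\le n}I_t=0\}$ differ only on $\{D_n<y\}$, whose probability tends to $0$.

Let $k$ be the number of $j\ge0$ with $2a^j\ge y$. Then $2^{-k}=O(1/n)$ and $k=O(\log n)$. Let $D_t'$ be obtained by starting the recursion from $0$ at time $t-2k$, and define $I_t'$ from $D_t'$. Since $|D_t-D_t'|\le2x_Fa^{2k}=o(y)$,
\[
\sum_{t\le n}\PP(I_t\ne I_t')\le n\big(V(y+o(y))-V(y-o(y))\big)\to0 .
\]
Each $I_t'$ is independent of the family $\{I'_u:|u-t|>2k\}$. By Theorem 1 of Arratia, Goldstein and Gordon (1989) \cite{AGG},
\[
\Big|\PP\Big(\sum_{t\le n}I_t'=0\Big)-e^{-n\E I_0'}\Big|\le\sum_{|t-u|\le2k}\E I_t'\,\E I_u'+\sum_{0<|t-u|\le2k}\E I_t'I_u' ,
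\]
where $t,u$ range over $1,\ldots,n$. Now $I_t'=1$ forces $\xi_{t-k+1}=\cdots=\xi_t=1$ and $\xi_{t+1}=-1$. Thus $\E I_t'\le2^{-k}$, $I_t'I_u'=0$ for $0<|t-u|\le k$, and $\E I_t'I_u'\le4^{-k}$ for $|t-u|>k$. The right side is $O(nk4^{-k})=o(1)$, which proves (\ref{larchlim}).

Let $\kappa(s)(x)=\exp(-e^sV(-x)/2)$ for $x\le0$. This map is Lipschitz in $s$ for $\|\cdot\|$, it has period $\log2$ for $d_1$, and $d_1(H_n,\kappa(\log n))\to0$. Restarting the recursion shows that $\eta(r)=O(a^r)$. Proposition \ref{dep}(b) applies with $L(b)=1$ and $C(b)=O(b)$, and the choice $\delta=1/b$ gives $\chi(b)=O(1/b)$. So the hypotheses of Theorem \ref{ap} hold.

\emph{Existence of a limit.} For each $t>0$, the variables $a^{-j}(M_{\lfloor t2^j\rfloor}-x_F)$ converge in law to $\kappa(\log t)$. Suppose that some normalization of $M_n$ has a nondegenerate limit. By the convergence of types theorem, the laws $\kappa(\log t)$ are then affine images of one another. They all have end point $0$, so $tV(y)=V(A_ty)$ for some $A_t>0$. Iterating and using $V(y)\asymp y^\varrho$ gives $A_t^\varrho=t$. Hence $V(y)=cy^\varrho$.

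Extend $G$ and $V$ by $0$ to the negative axis. Conditioning on $\varepsilon_0,\ldots,\varepsilon_{k-1}$ in $2^kG(a^ky)$ and letting $k\to\infty$ gives
\[
V(y)=G(y)+\sum_zG(y-z),
\]
where $z$ runs, with multiplicity, over the nonempty finite sums of distinct numbers $2a^{-i}$, $i\ge1$. All these $z$ exceed $2$, and each bounded interval contains finitely many of them. Solving recursively, we see that on $[0,2x_F]$ the function $G$ is a finite linear combination of functions $(y-z')_+^\varrho$. Just to the left of $2x_F$ it therefore agrees with a function that is analytic at $2x_F$. But the law of $D_0$ is symmetric about $x_F$, so $G(y)=1-c(2x_F-y)^\varrho$ there. This forces $\varrho$ to be an integer.

Conversely, let $\varrho$ be an integer, so that $a^\varrho=1/2$. Grouping the indices $j$ modulo $\varrho$ shows, as is classical, that $D_0$ is a sum of $\varrho$ independent uniform variables with lower end point $0$. Hence $V(y)=cy^\varrho$, and by (\ref{larchlim}) $\PP(n^{1/\varrho}(M_n-x_F)\le x)\to\exp(-c|x|^\varrho/2)$ for $x\le0$.\qed

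\end{document}
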